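# Permanent Loss of Mass in Noisy Few-Shot Flows on the Feature-Gaussian Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient flow can enlarge a small labeled dataset by moving source samples toward it. Hua et al. [2023] run such a flow for the maximum mean discrepancy (MMD) on the feature-Gaussian manifold and add Gaussian noise at each step. They state that this scheme converges globally if a noise-level condition holds and the accumulated noise diverges. We show that, for few-shot data, accumulated noise obstructs convergence.

We study their scheme at the level of distributions, with bounded step sizes and noise levels, for *every* choice of $N$ source and $M$ target samples in feature dimension $m\ge N+M+5$. For every Lipschitz-gradient Gaussian tensor kernel with a bounded covariance embedding, the loss stays above a positive constant once the total injected variance exceeds the squared feature bandwidth. This holds even if the noise is then switched off. The class contains kernels that agree with their experimental kernel on arbitrarily large balls of covariances. For the experimental kernel itself, divergent noise excludes every polynomial rate. It excludes convergence altogether if, in addition, the total variance by time $t$ is eventually at least $(\log t)^{1+\delta}$.

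## 1 Introduction

In few-shot learning, a classifier must be trained from a handful of labeled examples. One remedy is to transport a larger source dataset toward those examples. Building on [Alvarez-Melis and Fusi, 2020; 2021], Hua et al. [2023] replace each label by a mean and a covariance matrix, give the covariances the Bures metric, and descend the loss $\mathcal F[\rho]=\frac12\mathrm{MMD}(\rho,\varrho)^2$ toward the lifted target $\varrho$. Bonet et al. [2025] later proposed flowing whole class distributions instead.

The loss is not displacement convex, so Hua et al. perturb the particles by noise of level $\beta_\tau$ before each gradient step of size $s_\tau$. For a Lipschitz-gradient kernel with constant $L$, and under a noise-level condition with constant $\lambda$, their Proposition 8 states that
$$\mathcal F[\rho^{\tau+1}]\le \mathcal F[\rho^0]\exp\Big(-\lambda\sum_{i=0}^{\tau}s_i(1-2Ls_i)\beta_i^2\Big).\tag{1.1}$$
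With bounded steps, this yields convergence only if $\sum_\tau\beta_\tau^2=\infty$. The suggested schedule $\beta_\tau=(\tau s_\tau)^{-1/2}$ would give a polynomial rate.

We ask how far such a guarantee can go. For a natural class of Lipschitz-gradient Gaussian kernels, we prove that no bounded schedule with $\sum_\tau\beta_\tau^2=\infty$ converges on any dataset with $m\ge N+M+5$. No further hypothesis on the trajectory can rescue these schedules.

The idea is as follows. Measure distances in units of the kernel bandwidth. Once the injected variance exceeds one, the mass at a large distance $R$ from the data is much greater than $e^{-R^2/2}$, which is the strength of the target's pull there. This mass mainly feels its own repulsion. Short-range repulsion resembles porous medium diffusion on large scales [Oelschläger, 1990; Lions and Mas-Gallic, 2001], and diffusion in high dimension is transient. Part of the mass should therefore never return.

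Two features of the setting shape the proof. Few-shot data span only part of the feature space, so the iterates are rotation invariant in the unused directions. We use this symmetry in place of a comparison principle. The curved geometry adds a difficulty, because near a singular covariance very small noise can cause a jump of order one.

| Paper | Dynamics | Instances | Conclusion |
|---|---|---|---|
| [Fournier et al., 2019] | annealing without interaction | a slowly growing potential, logarithmic cooling | escape with positive probability |
| [Rux et al., 2025] | MMD flow, smooth kernel | a symmetric example | no convergence |
| [Rosenzweig et al., 2026] | MMD flow, energy kernels | sources translated far away | no rate uniform in the source |
| Theorem 8 | noisy MMD scheme, kernels (K1) of Section 2 | all data with $m\ge N+M+5$, all bounded schedules above a variance threshold | loss bounded below |

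*Table 1: Obstructions to convergence.*

Noise injection for MMD flows originates in [Arbel et al., 2019], and Chen et al. [2025] analyze it for particles under a gradient dominance assumption. There the noise only shifts the point where the gradient is evaluated, and our results do not apply. In [Hua et al., 2023] the noise stays in the particle, as in mean-field Langevin dynamics. Chizat [2022] proves that annealing such dynamics succeeds under uniform log-Sobolev inequalities, which fail for a bounded kernel on an unconfined Euclidean space. Without noise, Chizat et al. [2026] obtain convergence rates for Sobolev kernels on the torus.

Table 1 lists the closest negative results we know. Fornasier et al. [2026] also give an example of particle escape for power kernels. Proving escape with radial subharmonic functions and slowly growing barriers is classical for random walks; see [Dvoretzky and Erdős, 1951]. We adapt this idea to a setting where the interaction, rather than the noise, sustains the escape.

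**Contributions.** All results assume bounded schedules and the symmetry assumption (S) of Section 2, which holds whenever $m\ge N+M+5$.

- For Lipschitz-gradient Gaussian kernels with a bounded covariance embedding, we construct a functional that never decreases along the scheme and bounds from below the mass away from the data (Proposition 7).
- For these kernels, we prove that the loss stays bounded below once the injected variance exceeds the squared bandwidth. The same holds without noise for a Gaussian source wider than the kernel (Theorem 8).
- For the experimental kernel of [Hua et al., 2023], we prove that divergent noise excludes every polynomial rate, and that it excludes convergence if the variance grows at least like $(\log t)^{1+\delta}$ (Theorem 10).

**Notations.** We write $\mathbb S^n$ and $\mathbb S^n_{++}$ for the symmetric and the positive definite $n\times n$ matrices, and $|\cdot|$ for the Euclidean or Frobenius norm. The mean embedding of $\rho$ is $\mathbf m_\rho=\int k(\cdot,z)\,\rho(\mathrm dz)$. Positive constants $c,C$ may change from line to line. In Sections 3 and 4.1 they depend only on $m$, $n$, the kernel and the bounds $\bar s,\bar\beta$ below. Elsewhere they may also depend on the data and on the parameters of the statement.

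The proofs are collected in Appendix A.

## 2 Noisy Flows of Lifted Few-Shot Data

Let $\mathcal Z=\mathbb R^m\times\mathbb R^n\times\mathbb S^n_{++}$, with points $z=(x,\mu,\Sigma)$. For $V\in\mathbb S^n$, let $\mathrm L=\mathrm L_\Sigma[V]$ solve $\mathrm L\Sigma+\Sigma\mathrm L=V$. The Bures norm and exponential map are
$$\|V\|_\Sigma^2=\operatorname{tr}(\mathrm L\Sigma\mathrm L),\qquad \exp_\Sigma(V)=(I+\mathrm L)\Sigma(I+\mathrm L)=\Sigma+V+\mathrm L\Sigma\mathrm L .$$
In $x$ and $\mu$ the exponential map is addition. The Riemannian gradient is
$$\widetilde\nabla f=\big(\nabla_xf,\ \nabla_\mu f,\ 2(\nabla_\Sigma f)\Sigma+2\Sigma\nabla_\Sigma f\big).$$

**The scheme.** The noisy scheme of [Hua et al., 2023, Section 4.2] defines $\rho^\tau$ as the law of $Z^\tau$, where
$$\widetilde Z^\tau=\exp_{Z^\tau}(\beta_\tau U^\tau),\qquad Z^{\tau+1}=\exp_{\widetilde Z^\tau}\big(-s_\tau\widetilde\nabla[\mathbf m_{\rho^\tau}-\mathbf m_\varrho](\widetilde Z^\tau)\big).\tag{2.1}$$
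The noise $U^\tau\in\mathbb R^m\times\mathbb R^n\times\mathbb S^n$ is independent of the past. Its vector entries and upper triangular matrix entries are independent standard Gaussians.

Throughout, $0<s_\tau\le\bar s$ and $0\le\beta_\tau\le\bar\beta$, where $\bar s,\bar\beta>0$ are arbitrary. We take the iterates to be well defined, meaning that the covariances stay nonsingular almost surely. This is automatic for the noise step, and it holds for the gradient step if $4\bar s\sup|\nabla_\Sigma k|<1$.

**The kernels.** We consider Gaussian tensor kernels
$$k(z,z')=e^{-\alpha|x-x'|^2-\alpha'|\mu-\mu'|^2}\,\kappa(\Sigma,\Sigma'),\qquad \kappa(\Sigma,\Sigma')=e^{-|T(\Sigma)-T(\Sigma')|^2}.$$
Here $\alpha,\alpha'>0$, and the *covariance embedding* $T$ is a smooth map into a Euclidean space. The squared feature bandwidth is $1/(2\alpha)$. We treat two cases.

- **(K1)** $T$ is bounded, and $k$ is a Lipschitz-gradient kernel in the sense of [Hua et al., 2023].
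- **(K2)** $T(\Sigma)=\sqrt\gamma\,\Sigma$ with $\gamma>0$. This is their experimental kernel.

The Lipschitz-gradient property bounds the first-order Taylor remainder of $k$ along exponential maps by $L$ times the sum of the squared norms of the two tangent vectors. We use only its consequence
$$\big|\kappa(\exp_\Sigma V,\Sigma')-\kappa(\Sigma,\Sigma')-\langle\widetilde\nabla\kappa(\Sigma,\Sigma'),V\rangle_\Sigma\big|\le L\|V\|_\Sigma^2,\tag{2.2}$$
where the gradient acts on the first argument.

**Lemma 1 (Truncated kernels).** *The kernel (K2) is not Lipschitz-gradient. For every $t_*>0$, some characteristic kernel of type (K1) agrees with it whenever $\operatorname{tr}\Sigma,\operatorname{tr}\Sigma'\le t_*$.*

**The data.** We make one assumption on the source and the target.

- **(S)** The target $\varrho$ is finitely supported, and its features lie in an affine subspace $\mathcal A\subset\mathbb R^m$ of codimension $6$. The source $\rho^0$ is invariant under the isometries of the feature space that fix $\mathcal A$ pointwise.

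Any $N$ source and $M$ target samples with $m\ge N+M+5$ satisfy (S), since $\mathcal A$ can be chosen to contain all their features. The flows between image datasets in [Hua et al., 2023] have $N=200$, $M\le50$ and $m\ge400$. If $m\ge M+6$, then (S) also holds, with a linear $\mathcal A$, for source features drawn from $\mathcal N(0,\varsigma^2I)$ independently of $(\mu,\Sigma)$.

Write $x=(x_\parallel,x_\perp)$ in orthonormal coordinates with $\mathcal A=\{x_\perp=0\}$, and set
$$w=\sqrt{2\alpha}\,x_\perp\in\mathbb R^6,\qquad r=|w|,\qquad y=(\sqrt{2\alpha}\,x_\parallel,\sqrt{2\alpha'}\,\mu).$$
Then $k=e^{-|w-w'|^2/2}e^{-|y-y'|^2/2}\kappa$. Call a measure *invariant* if it is preserved by all orthogonal maps of $w$. These maps preserve the kernel, the target and the law of the noise, so every $\rho^\tau$ is invariant.

**Lemma 2 (Mass away from the data).** *Assume (S).*

*(i) Every probability measure $\rho$ on $\mathcal Z$ satisfies $\mathcal F[\rho]\ge c\,\rho(r\ge1)^2$.*

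*(ii) Fix $\tau$ with $v=2\alpha\sum_{i<\tau}\beta_i^2>0$. Then $\rho^\tau(r\ge t)\ge\exp\big(-(1+o(1))\,t^2/(2v)\big)$ as $t\to\infty$.*

## 3 Gaussian Noise on the Bures Manifold

In (2.1) the force is generated by the unperturbed particles but acts on the perturbed ones. The forces within a pair are therefore not reciprocal. In flat space this mismatch is $O(\beta^2)$ on average. On the Bures manifold it also involves
$$\xi=\min\{1,\ \beta^2/\lambda_{\min}(\Sigma)\},$$
which can equal one however small $\beta>0$ is. We compensate for it with the bounded function
$$\theta(\Sigma)=\operatorname{tr}\big((I+\Sigma)^{-1}\big)\in(0,n).$$

**Lemma 3 (Noise on covariances).** *Assume (K1) or (K2). Let $\widetilde\Sigma=\exp_\Sigma(\beta U)$, where $\beta\le\bar\beta$ and $U$ is the matrix part of the noise. Then:*

*(i) $\mathbb E\,\theta(\widetilde\Sigma)-\theta(\Sigma)\le C\beta^2-c\,\xi$ and $\mathbb E\big(\theta(\widetilde\Sigma)-\theta(\Sigma)\big)^2\le C\xi$.*

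*(ii) $|\mathbb E\,\kappa(\widetilde\Sigma,\Sigma')-\kappa(\Sigma,\Sigma')|\le C(\beta^2+\xi)$ for every $\Sigma'$.*

Thus the jumps that disturb the interaction also decrease $\theta$, by an amount of the same order.

## 4 Lower Bounds for the Noisy Scheme

### 4.1 One-Step Estimate

In this subsection we assume (S) and either (K1) or (K2). Consider one step $Z\mapsto\widetilde Z\mapsto Z^+$ of (2.1) from an invariant law $\rho$, with parameters $s\le\bar s$ and $\beta\le\bar\beta$. Let $\rho^+$ be the law of $Z^+$, and put $h=2\alpha s$ and $b=\sqrt{2\alpha}\,\beta$. For a particle starting at $z$,
$$w^+=w+bG+hD(\widetilde z),\qquad D(z)=\int(w-w')\,k(z,z')\,(\rho-\varrho)(\mathrm dz'),\tag{4.1}$$
where $G$ is standard Gaussian in $\mathbb R^6$. Note that $|D|\le2$. Let $u=\mathbf m_\rho+\mathbf m_\varrho$.

Take $W,\ell\ge1$ and a smooth function $\sigma_0(y)\ge0$ with $|\nabla\sigma_0|\le1/\ell$ and $|\nabla^2\sigma_0|\le1$. Define
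$$\sigma=\sigma_0(y)+\theta(\Sigma),\qquad \Psi=\Big(1-\frac Wr-\frac\sigma{r^3}\Big)_+,\qquad O=\{\Psi>0\},\qquad \omega=\frac W{r^3}+\frac{3\sigma}{r^5},$$
with $\Psi=0$ at $r=0$. On $O$ we have
$$r>W,\qquad \nabla_w\Psi=\omega w,\qquad W/r^3\le\omega\le3/r^2.\tag{4.2}$$
We write $\omega'=\omega(z')$, and similarly for other functions. The self-interaction of the mass in $O$ and its interaction with the target are
$$\mathcal E=\iint_{O\times O}\sqrt{\omega\omega'}\,k\;\mathrm d\rho\,\mathrm d\rho,\qquad \mathcal J=\int_O\mathbf m_\varrho\,\mathrm d\rho .$$

Let $\varepsilon=e^{-\ell^2/2}$ under (K1), and $\varepsilon=e^{-\ell^2/2}+e^{-cW^2}$ under (K2). The next three results hold for all $W\ge W_0$. Neither $W_0$ nor the other constants depend on $W$, $\ell$, $\sigma_0$ or $\rho$.

**Lemma 4 (One particle).** *For every $z\in O$,*
$$\mathbb E[\Psi(Z^+)\mid Z=z]\ge\Psi(z)+\tfrac14b^2\omega+h\omega\big(\langle w,D(z)\rangle-\tfrac18u(z)\big)-Ch\varepsilon .$$

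An individual particle can be pushed inward by mass lying further out. The next lemma shows that the outward pushes dominate on average.

**Lemma 5 (Self-repulsion).** *We have*
$$\int_O\int_{\mathcal Z}\omega\,\big(\langle w,w-w'\rangle-\tfrac18\big)\,k(z,z')\,\rho(\mathrm dz')\,\rho(\mathrm dz)\ge\tfrac14\mathcal E-Ce^{-\ell^2/2}.$$

**Proposition 6 (One step).** *We have*
$$\int\Psi\,\mathrm d\rho^+\ge\mathbb E\big[\Psi(Z^+)\mathbf 1_{Z\in O}\big]\ge\int\Psi\,\mathrm d\rho+\frac{b^2}4\int_O\omega\,\mathrm d\rho+h\Big(\frac{\mathcal E}4-4\mathcal J-C\varepsilon\Big).$$

### 4.2 Lipschitz-Gradient Kernels

For a fixed $\Psi$, Proposition 6 allows a small loss at every step, and these losses can accumulate. We therefore use a family of test functions that vanish on growing neighborhoods of the target.

Fix $W=W_0$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For large integers $R$, let $\Psi_R$ be the test function with
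$$\sigma_0(y)=R^3\chi(y/R^5),\qquad \ell=2R.$$
Given $a\in(0,1)$, set $\delta_R=e^{-aR^2/2}$ and $c_R=\prod_{j\ge R}(1+4j^{-3})^{-1}$, and define
$$\Lambda_R(\rho)=c_R\int\Psi_R\,\mathrm d\rho-\sum_{j\ge R}\delta_j,\qquad \Lambda(\rho)=\sup_{R\ge R_0}\Lambda_R(\rho).$$
Since $\Psi_R\le\mathbf 1_{r\ge1}$, we have $\Lambda(\rho)\le\rho(r\ge1)$.

**Proposition 7 (Monotone functional).** *Assume (S) and (K1). For every $a\in(0,1)$ there is $R_0$ such that $\Lambda(\rho^+)\ge\Lambda(\rho)$ for every invariant $\rho$, every $s\le\bar s$ and every $\beta\le\bar\beta$.*

A tail heavier than the kernel makes $\Lambda$ positive, which gives the main result.

**Theorem 8 (Permanent loss of mass).** *Assume (S) and (K1), and let $s_\tau\le\bar s$ and $\beta_\tau\le\bar\beta$ for all $\tau$. Suppose that*
$$\sum_{\tau<\tau_0}\beta_\tau^2>\frac1{2\alpha}$$
*for some $\tau_0$. Then there is $c_*>0$ such that*
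$$\rho^\tau\big(\operatorname{dist}(x,\mathcal A)\ge(2\alpha)^{-1/2}\big)\ge c_*\quad\text{and}\quad\mathcal F[\rho^\tau]\ge c_*\qquad\text{for all }\tau\ge\tau_0 .$$
*The constant depends on the schedule from time $\tau_0$ onward only through $\bar s$ and $\bar\beta$.*

*If the source features have law $\mathcal N(0,\varsigma^2I)$ with $\varsigma^2>1/(2\alpha)$, the same conclusion holds with $\tau_0=0$ for every bounded schedule, including $\beta_\tau\equiv0$.*

**Remark 9 (The bound (1.1)).** The noise-level condition of [Hua et al., 2023] requires $\lambda\beta_\tau^2\mathcal F[\rho^\tau]$ to be at most the mean squared gradient at the perturbed particles. Take $m\ge6$, a kernel (K1), and $\rho^0=\varrho$ equal to a single atom. Let $\beta_0^2>1/(2\alpha)$ and $\beta_\tau=0$ for $\tau\ge1$. The condition holds at every step, so (1.1) would give $\mathcal F[\rho^\tau]=0$. Theorem 8 gives $\inf_{\tau\ge1}\mathcal F[\rho^\tau]>0$. Hence (1.1) is false as stated.

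Its proof applies the Taylor bound with the kernel evaluated at unperturbed points and its gradient at perturbed points. This omits the change in the loss caused by the perturbation. Theorem 8 shows more than this gap: in its setting, no corrected estimate can give convergence from $\sum_\tau\beta_\tau^2=\infty$.

### 4.3 The Experimental Kernel

Under (K2), particles with very different covariances barely interact, and our lower bound on $\mathcal E$ is no longer available. Proposition 6 still gives lower bounds on the loss. Let $t_\tau=2+\sum_{i<\tau}s_i$.

**Theorem 10 (No polynomial rate).** *Assume (S) and (K2). Let $s_\tau\le\bar s$, $\beta_\tau\le\bar\beta$ and $\sum_\tau\beta_\tau^2=\infty$.*

*(i) For every $\eta>0$ there is $c_*>0$ such that $\mathcal F[\rho^\tau]\ge c_*t_\tau^{-\eta}$ for all large $\tau$.*

*(ii) If also $\sum_{i<\tau}\beta_i^2\ge(\log t_\tau)^{1+\delta}$ for some $\delta>0$ and all large $\tau$, then $\liminf_\tau\mathcal F[\rho^\tau]>0$.*

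**Corollary 11 (The suggested schedule).** *Assume (S). Let $\beta_\tau=(\tau s_\tau)^{-1/2}$ for $\tau\ge1$, with $s_\tau\le\bar s$ and $\inf_{\tau\ge1}\tau s_\tau>0$.*

*(i) Under (K1), $\liminf_\tau\mathcal F[\rho^\tau]>0$.*

*(ii) Under (K2), $\tau^\eta\mathcal F[\rho^\tau]\to\infty$ for every $\eta>0$. If also $s_\tau\le(\log\tau)^{-\delta}$ for some $\delta>0$ and all large $\tau$, then $\liminf_\tau\mathcal F[\rho^\tau]>0$.*

**Conclusions.** For few-shot data and kernels (K1), the noisy scheme with a bounded schedule can converge only if its total variance is at most the squared feature bandwidth. For the experimental kernel, a polynomial rate requires finite total variance.

These results concern the distributions $\rho^\tau$, which are the objects in (1.1). The lost mass that we certify can be extremely small, so the results do not contradict experiments with finitely many particles and steps. We do not know whether the threshold $1/(2\alpha)$ can be lowered or whether (S) can be removed. For (K2) with the suggested schedule and a constant step size, we exclude polynomial rates but leave slower convergence open.

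## A Proofs

If $\Sigma=XX^\top$ and $\mathrm L=\mathrm L_\Sigma[V]$, then
$$\exp_\Sigma(V)=(X+\mathrm LX)(X+\mathrm LX)^\top,\qquad |\mathrm LX|^2=\|V\|_\Sigma^2\le\frac{|V|^2}{4\lambda_{\min}(\Sigma)}.\tag{A.1}$$
The inequality holds because $\|V\|_\Sigma^2=\frac12\sum_{ij}V_{ij}^2/(\lambda_i+\lambda_j)$ in an eigenbasis of $\Sigma$.

### A.1 Proofs Related to Section 2

**Proof of Lemma 1.** Under (K2), take $\Sigma=\Sigma'=tI$ and $V=I$. The left side of (2.2) is at least $1-e^{-\gamma n}$, while the right side is $Ln/(4t)$. So (2.2) fails for large $t$.

Let $\vartheta$ be smooth and strictly increasing, with $\vartheta(t)=t$ for $t\le t_*$ and $\vartheta(t)=2t_*-1/t$ for large $t$. Put
$$T(\Sigma)=\sqrt\gamma\;\vartheta(\operatorname{tr}\Sigma)\,\Sigma/\operatorname{tr}\Sigma.$$
This map is bounded. It is also injective, so the kernel is characteristic.

The map $X\mapsto T(XX^\top)$ extends smoothly to $\mathbb R^{n\times n}$. For large $X$ it is a sum of homogeneous functions of degrees $0$ and $-2$, so its first two derivatives are bounded. Hence $k$ has bounded Hessian in $(x,\mu,X,x',\mu',X')$. Taylor's theorem and (A.1) give the Lipschitz-gradient property. ∎

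**Proof of Lemma 2.** (i) Let $q=(y,T(\Sigma))$, and let $q^1,\dots,q^M$ be its values on the support of $\varrho$. Set
$$\phi(q)=\prod_i\Big(\frac{\sin q_i}{q_i}\Big)^2,\qquad f_0(q)=1-\prod_{j=1}^M\big(1-\phi(q-q^j)\big).$$
Then $0\le f_0\le1$ and $f_0(q^j)=1$. Expanding the product shows that $f_0$ is square integrable with compactly supported Fourier transform. It therefore lies in the reproducing kernel Hilbert space of any Gaussian kernel in $q$.

Thus $f_1=e^{-r^2/2}f_0(q)$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $k$, and
$$(1-e^{-1/2})\,\rho(r\ge1)\le\int f_1\,\mathrm d(\varrho-\rho)\le\|f_1\|_{\mathcal H}\,\mathrm{MMD}(\rho,\varrho).$$

(ii) By (4.1), $w^\tau$ differs from $w^0+\sqrt v\,G$ by at most $4\alpha\bar s\tau$, where $G$ is standard Gaussian and independent of $w^0$. Restrict to an event of positive probability on which $w^0$ is bounded, and use the Gaussian tail. ∎

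### A.2 Proofs Related to Section 3

**Proof of Lemma 3.** Write $\lambda=\lambda_{\min}(\Sigma)$ and $\mathrm L=\mathrm L_\Sigma[U]$, so that $\widetilde\Sigma=\Sigma+\beta U+\beta^2\mathrm L\Sigma\mathrm L$.

(i) The gradient of $X\mapsto\theta(XX^\top)$ is $-2(I+XX^\top)^{-2}X$, whose singular values are at most $1$. By (A.1),
$$|\theta(\exp_\Sigma V)-\theta(\Sigma)|\le\sqrt n\,\|V\|_\Sigma.\tag{A.2}$$
Together with $0<\theta<n$ and $\mathbb E\|U\|_\Sigma^2\le C/\lambda$, this gives the second bound.

For the first bound, let $\Omega=\{\beta|U|\le1/2\}$. Its complement has probability at most $C\beta^2$, and so contributes at most $C\beta^2$. On $\Omega$, put $B=I+\Sigma$ and $H=B+\beta U\succeq I/2$. Then
$$H^{-1}=B^{-1}-\beta B^{-1}UB^{-1}+\beta^2B^{-1}UH^{-1}UB^{-1}.$$
Since $\Omega$ is symmetric under $U\mapsto-U$, we get $\mathbb E[(\operatorname{tr}H^{-1}-\theta(\Sigma))\mathbf 1_\Omega]\le C\beta^2$.

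Let $e$ be a unit eigenvector of $\Sigma$ for $\lambda$, and set $p=\sqrt\lambda\,\mathrm Le=\sqrt\lambda\,(\Sigma+\lambda I)^{-1}Ue$. Then $\mathrm L\Sigma\mathrm L\succeq pp^\top$. On $\Omega$, the Sherman–Morrison formula gives
$$\theta(\widetilde\Sigma)\le\operatorname{tr}H^{-1}-\frac{\beta^2|H^{-1}p|^2}{1+\beta^2\langle p,H^{-1}p\rangle}.\tag{A.3}$$
If $\lambda\ge1$, then $\xi\le\beta^2$, and dropping the last term suffices.

Suppose $\lambda<1$. Let $d_0=1/(2\bar\beta)$, and consider the event
$$\{|U|\le d_0,\ \langle e,Ue\rangle\ge d_0/2\}\subset\Omega.$$
It contains the ball of radius $d_0/4$ about $\frac34d_0\,ee^\top$, so its probability is at least $c$, uniformly in $e$. On this event,
$$\langle p,e\rangle=\frac{\langle e,Ue\rangle}{2\sqrt\lambda}\ge\frac c{\sqrt\lambda},\qquad |p|\le\frac C{\sqrt\lambda},\qquad \langle e,He\rangle\le\frac52 .$$
By Cauchy–Schwarz,
$$\frac c\lambda\le\frac{\langle p,e\rangle^2}{\langle e,He\rangle}\le\langle p,H^{-1}p\rangle\le\frac C\lambda,\qquad |H^{-1}p|^2\ge\frac{\langle p,H^{-1}p\rangle^2}{|p|^2}\ge\frac c\lambda .$$
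The fraction in (A.3) is therefore at least $c\,\xi$ on this event, and it is nonnegative on the rest of $\Omega$. This proves (i).

(ii) The left side is at most $1$, so it suffices to bound it by $C\beta^2(1+1/\lambda)$. Under (K1), this follows from (2.2), (A.1) and $\mathbb EU=0$.

Under (K2), $\kappa(\cdot,\Sigma')$ has bounded first and second derivatives on $\mathbb S^n$. Adding $\beta U$ changes its mean by $O(\beta^2)$. Adding $\beta^2\mathrm L\Sigma\mathrm L$ changes it by at most $C\beta^2\operatorname{tr}(\mathrm L\Sigma\mathrm L)$, whose mean is at most $C\beta^2/\lambda$. ∎

### A.3 Proofs Related to Section 4

**Proof of Lemma 4.** Fix $z\in O$. Let $\widetilde z$ and $z^+$ be its successive positions, and write $\widetilde D=D(\widetilde z)$ and $\zeta=b^2+\xi$. Functions without an argument are evaluated at $z$. We use throughout that $b$ and $h$ are bounded.

*Step 1: effect of the noise on the force.* We claim that
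$$|\mathbb Eu(\widetilde z)-u|+|\mathbb E\widetilde D-D|\le Cr^{-5}\zeta,\qquad \mathbb E|\widetilde D|^2\le Cr^{-5}(u+\zeta).\tag{A.4}$$

For every invariant probability measure $\pi$ and every $w\in\mathbb R^6$,
$$\int(1+|w-w'|)^{-6}\,\pi(\mathrm dz')\le C(1+|w|)^{-5}.\tag{A.5}$$
Indeed, invariance lets us replace $w$ by a uniform point on its sphere. Such a point lies within distance $t$ of a given point with probability at most $C(t/|w|)^5$.

The integrands defining $u$ and $D$ have the form $\phi(w-w')\,e^{-|y-y'|^2/2}\,\kappa$, with $\phi$ a Schwartz function. The three factors receive independent noise. By Taylor's theorem, the mean of the first changes by at most $Cb^2(1+|w-w'|)^{-6}$, and that of the second by at most $Cb^2$. By Lemma 3(ii), the mean of the third changes by at most $C\zeta$. Now (A.5) gives the first part of (A.4).

Cauchy–Schwarz and (A.5) give $|\widetilde D|^2\le C(1+|\widetilde w|)^{-5}u(\widetilde z)$. We have $|\widetilde w|\ge r/2$ outside an event of probability at most $Cb^6r^{-6}$, and $|\widetilde D|\le2$ always. The second part follows.

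*Step 2: the increment of $\sigma$.* Let $e_1=\sigma(\widetilde z)-\sigma(z)$. Lemma 3(i) and the bounds on $\sigma_0$ give
$$\mathbb Ee_1\le Cb^2-c\,\xi,\qquad \mathbb Ee_1^2\le C\zeta.\tag{A.6}$$
Let $\iota>0$ be an absolute constant, to be fixed in Step 3. We claim that, for $W_0$ large,
$$\sigma(z^+)-\sigma(\widetilde z)\le e_2:=h\big(\iota W\,u(\widetilde z)+C\varepsilon\big).\tag{A.7}$$

Put $f=\mathbf m_\rho-\mathbf m_\varrho$. Splitting the integral at $|y-y'|=\ell$ gives $|\nabla_yf|\le\ell\,(u+2e^{-\ell^2/2})$ at every point. Since $|\nabla\sigma_0|\le1/\ell$, the gradient step changes $\sigma_0$ by at most $Ch(u(\widetilde z)+e^{-\ell^2/2})$.

Under (K1), applying (2.2) to unit vectors gives $\|\widetilde\nabla\kappa\|_\Sigma\le1+L$. This is at most $C\kappa$, because $T$ is bounded. By (A.2), $\theta$ changes by at most $Ch\,u(\widetilde z)$.

Under (K2), $\Sigma^+=(I-2s\Gamma)\widetilde\Sigma(I-2s\Gamma)$ with $\Gamma=\nabla_\Sigma f(\widetilde z)$. If $2s|\Gamma|\le1/2$, each ordered eigenvalue is multiplied by at least $(1-2s|\Gamma|)^2$, so $\theta$ increases by at most $Ch|\Gamma|$. Otherwise the same bound follows from $0<\theta<n$. Splitting at $|\widetilde\Sigma-\Sigma'|=\ell'$ gives
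$$|\Gamma|\le C\big(\ell'u(\widetilde z)+e^{-\gamma\ell'^2/2}\big).$$
Take $\ell'$ to be a small multiple of $\iota W$. This proves (A.7) in both cases.

*Step 3: a Taylor inequality.* Let $Q$ be the Hessian at $w$ of $-W/|w|-\sigma/|w|^3$, with $\sigma$ held fixed. It has five eigenvalues equal to $\omega$, and one equal to $-2W/r^3-12\sigma/r^5\ge-4\omega$. So $\operatorname{tr}Q\ge\omega$, and its operator norm is at most $4\omega$.

Put $d=bG+h\widetilde D$ and $e=e_1+e_2$, so that $w^+=w+d$ and $\sigma(z^+)\le\sigma+e$. For an absolute constant $C_0$,
$$\Psi(z^+)\ge\Psi+\omega\langle w,d\rangle+\frac12\langle d,Qd\rangle-\frac e{r^3}-C_0\,\omega\frac{|d|^3+|d|^4}r-C_0\frac{|e|}{r^3}\min\Big\{1,\frac{|d|}r\Big\}.\tag{A.8}$$

For $|d|\le r/2$, this is Taylor's theorem applied to the lower bound $1-W/|w+d|-(\sigma+e)/|w+d|^3$. For $|d|>r/2$, the right side is nonpositive once $C_0\ge16$, because
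$$\Psi\le1\le\omega r^3\le16\,\omega|d|^4/r,\qquad \omega r|d|+2\omega|d|^2\le8\,\omega|d|^3/r.$$
We now fix $\iota=1/(16(1+C_0))$.

*Step 4: expectations.* For $j=2,3,4$ we have $\mathbb E|d|^j\le C(b^2+h^2\mathbb E|\widetilde D|^2)$. Young's inequality gives
$$\tfrac12\mathbb E\langle d,Qd\rangle\ge\tfrac38b^2\omega-C\omega h^2\,\mathbb E|\widetilde D|^2.$$
Combining these with (4.2), (A.4) and (A.6), we obtain
$$\begin{aligned}
\omega\langle w,\mathbb Ed\rangle&\ge h\omega\langle w,D\rangle-Cr^{-4}\zeta,\\
\tfrac12\mathbb E\langle d,Qd\rangle-C_0\,\omega r^{-1}\mathbb E(|d|^3+|d|^4)&\ge\big(\tfrac38-\tfrac Cr\big)b^2\omega-Cr^{-4}(\zeta+hu),\\
-r^{-3}\mathbb Ee_1-C_0r^{-4}\mathbb E(|e_1||d|)&\ge r^{-3}(c\,\xi-Cb^2)-Cr^{-4}(\zeta+hu),\\
-(1+C_0)r^{-3}\mathbb Ee_2&\ge-\tfrac1{16}h\omega u-Cr^{-4}\zeta-Ch\varepsilon .
\end{aligned}$$
Insert these bounds in (A.8), and use $r>W$ and $r^{-3}\le\omega/W$. Then $\mathbb E\Psi(z^+)-\Psi$ is at least
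$$h\omega\langle w,D\rangle-\Big(\frac1{16}+\frac CW\Big)h\omega u+\Big(\frac38-\frac CW\Big)b^2\omega+\Big(c-\frac CW\Big)\frac\xi{r^3}-Ch\varepsilon .$$
Taking $W_0$ large completes the proof. ∎

**Proof of Lemma 5.** Denote the left side by $\mathcal I$, and write $\Delta=|r-r'|$.

*Step 1: averaging over spheres.* The cosine of the angle between a fixed direction and a uniform direction in $\mathbb R^6$ has density proportional to $(1-\cos^2)^{3/2}$. For fixed radii, $k$ is proportional to $e^{\langle w,w'\rangle}$. Hence the $k$-weighted mean of $rr'-\langle w,w'\rangle$ over directions is $g(rr')$, where $g(0)=0$ and
$$g(t)=\frac{\int_0^{2t}q^{5/2}(2-q/t)^{3/2}e^{-q}\,\mathrm dq}{\int_0^{2t}q^{3/2}(2-q/t)^{3/2}e^{-q}\,\mathrm dq}.$$
This function is nonnegative and bounded, and $g(t)\to5/2$ as $t\to\infty$ by dominated convergence. Choose $W_0$ so that $g(rr')\ge2.49$ whenever $r,r'\ge W/2$.

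The set $O$ and the weight $\omega$ do not depend on the direction of $w$. By invariance, in integrals against $k$ we may therefore replace
$$\langle w,w-w'\rangle\ \text{ by }\ r(r-r')+g,\qquad |w-w'|^2\ \text{ by }\ \Delta^2+2g.\tag{A.9}$$

Call a pair *near* if $|y-y'|\le\ell$. Near pairs satisfy $|\sigma-\sigma'|\le n+1$. Other pairs satisfy $k\le e^{-\Delta^2/2}e^{-\ell^2/2}$. By (4.2), the expressions that we integrate against $k$ in Steps 2 and 3 are bounded in absolute value by $C(1+\Delta)^5$. Removing or restoring the pairs that are not near thus costs at most $Ce^{-\ell^2/2}$.

*Step 2: near pairs with $z\in O$ and $z'\notin O$.* We show that $r(r-r')+g\ge1/8$. If $r'\le r/2$, the first term is at least $W^2/2$. If $r/2<r'\le r$, then $g\ge2$. If $r'>r$, then
$$\frac W{r'}+\frac{\sigma'}{r'^3}\ge1>\frac Wr+\frac\sigma{r'^3}.$$
This gives $r(r'-r)\le(n+1)/W\le1$, and again $g\ge2$. These pairs contribute a nonnegative amount to $\mathcal I$.

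*Step 3: near pairs in $O\times O$.* After symmetrization, the integrand is
$$\mathcal S=\tfrac12(\omega r-\omega'r')(r-r')+\tfrac12(\omega+\omega')\big(g-\tfrac18\big).$$
By symmetry, assume $r\ge r'$. On $[r',r]$, the derivative of $t\mapsto W/t^2+3\sigma'/t^4$ is at least $-4\omega'$. Hence
$$\omega'r'-\omega r\le4\omega'\Delta+3(n+1)/r^4\le\omega'(4\Delta+C/W).$$
Moreover,
$$\omega'\le(r/r')^5\big(\omega+3(n+1)/r^5\big)\le(1+\Delta/W)^5(1+C/W)\,\omega,$$
so $\omega'\le\sqrt{\omega\omega'}\,\big(1+C(1+\Delta)^3/W\big)$. Since $\frac12(\omega+\omega')\ge\sqrt{\omega\omega'}$, we conclude that
$$\mathcal S\ge\sqrt{\omega\omega'}\,\Big(g-\frac18-2\Delta^2-\frac CW(1+\Delta)^5\Big).\tag{A.10}$$

*Step 4: positive definiteness.* Let $\nu=\sqrt\omega\,\mathbf 1_O\,\rho$. This is a finite invariant measure with $\iint k\,\mathrm d\nu\,\mathrm d\nu=\mathcal E$. On $\mathbb R^6$, the functions
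$$(6-|w|^2)e^{-|w|^2/2}\qquad\text{and}\qquad8e^{-|w|^2/2}-e^{-|w|^2/4}$$
have Fourier transforms $(2\pi)^3|q|^2e^{-|q|^2/2}$ and $(4\pi)^3(e^{-|q|^2/2}-e^{-|q|^2})$, both nonnegative. They therefore define positive definite kernels, and so do their products with $e^{-|y-y'|^2/2}\kappa$.

Using (A.9) for the first function and $\Delta\le|w-w'|$ for the second, we get
$$\iint\Delta^2k\,\mathrm d\nu\,\mathrm d\nu\le\iint(6-2g)\,k\,\mathrm d\nu\,\mathrm d\nu,\qquad \iint e^{\Delta^2/4}k\,\mathrm d\nu\,\mathrm d\nu\le8\mathcal E .$$
Integrate (A.10), and use $(1+\Delta)^5\le Ce^{\Delta^2/4}$ and $g\ge2.49$. This yields
$$\mathcal I\ge\Big(5\cdot2.49-12-\frac18-\frac CW\Big)\mathcal E-Ce^{-\ell^2/2}.$$
The coefficient of $\mathcal E$ is $0.325-C/W$, which exceeds $1/4$ for $W_0$ large. ∎

**Proof of Proposition 6.** The first inequality holds because $\Psi\ge0$. The target is supported on $\{w=0\}$, so
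$$\langle w,D(z)\rangle-\tfrac18u(z)=\int\big(\langle w,w-w'\rangle-\tfrac18\big)k(z,z')\,\rho(\mathrm dz')-\big(r^2+\tfrac18\big)\mathbf m_\varrho(z).$$
Integrate Lemma 4 over $O$, apply Lemma 5, and use $\omega(r^2+\frac18)\le4$. ∎

**Proof of Proposition 7.** For large $R$, the choice $\sigma_0=R^3\chi(y/R^5)$, $\ell=2R$ meets the conditions of Section 4.1, and $\varepsilon=e^{-2R^2}$. Define
$$O_R=\{\Psi_R>0\},\qquad K_R=\{r\le R^2,\ |y|\le2(R+1)^5\},\qquad p_R=\rho(O_R\cap K_R).$$
All claims below hold for $R\ge R_0$, with $R_0$ independent of $\rho$, $s$ and $\beta$.

*Step 1: if $p_R>\delta_R$, repulsion dominates attraction.* On $O_R$, either $r>R$ or $|y|>R^5$. Hence $\mathbf m_\varrho\le e^{-R^2/2}$ on $O_R$. Outside $K_R$ we have $\mathbf m_\varrho\le e^{-2R^2}$. Therefore
$$\mathcal J\le e^{-R^2/2}p_R+e^{-2R^2}.$$

Cover the $(w,y)$-projection of $K_R$ by at most $R^C$ disjoint unit cubes. Since $T$ is bounded, any two points over the same cube satisfy $k\ge c$. Also $\omega\ge R^{-6}$ on $O_R\cap K_R$. Cauchy–Schwarz over the cubes gives $\mathcal E/4\ge R^{-C}p_R^2$, after enlarging $C$. By Proposition 6,
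$$\int\Psi_R\,\mathrm d\rho^+-\int\Psi_R\,\mathrm d\rho\ge h\big(R^{-C}p_R^2-4e^{-R^2/2}p_R-Ce^{-2R^2}\big).$$
Since $a<1$, the right side is nonnegative when $p_R>\delta_R$. Thus
$$\Lambda_R(\rho^+)\ge\Lambda_R(\rho)\ \text{ if }p_R>\delta_R,\qquad \Lambda_R(\rho^+)\ge\Lambda_R(\rho)-Ce^{-R^2/2}\ \text{ always}.\tag{A.11}$$

*Step 2: if $p_R\le\delta_R$, the radius can be increased.* Where $|y|>2(R+1)^5$, we have $\Psi_R=\Psi_{R+1}$. Where $r>R^2$, we have
$$|\Psi_R-\Psi_{R+1}|\le(R+1)^3/R^6\le2R^{-3},\qquad \Psi_{R+1}\ge1/2.$$
So $\Psi_R\le(1+4R^{-3})\Psi_{R+1}$ outside $K_R$, and
$$\int\Psi_R\,\mathrm d\rho\le(1+4R^{-3})\int\Psi_{R+1}\,\mathrm d\rho+p_R.$$
Since $c_{R+1}=(1+4R^{-3})c_R$ and $c_R\le1$, it follows that
$$\Lambda_{R+1}(\rho)\ge\Lambda_R(\rho)\quad\text{if }p_R\le\delta_R.\tag{A.12}$$

*Step 3: conclusion.* Fix $R\ge R_0$. If there is a first $R'\ge R$ with $p_{R'}>\delta_{R'}$, then (A.11) and (A.12) give
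$$\Lambda(\rho^+)\ge\Lambda_{R'}(\rho^+)\ge\Lambda_{R'}(\rho)\ge\Lambda_R(\rho).$$
Otherwise they give $\Lambda(\rho^+)\ge\Lambda_R(\rho)-Ce^{-R'^2/2}$ for every $R'\ge R$, and we let $R'\to\infty$. Taking the supremum over $R$ finishes the proof. ∎

**Proof of Theorem 8.** In both cases there is $v>1$ such that
$$\rho^{\tau_0}(r\ge t)\ge\exp\big(-(1+o(1))\,t^2/(2v)\big).$$
In the first case this is Lemma 2(ii). For the Gaussian source, take $v=2\alpha\varsigma^2$.

Choose $B>1$ and $a$ with $B^2/v<a<1$. On $\{r\ge BR\}$ we have $\Psi_R\ge1-B^{-3}-o(1)$ as $R\to\infty$. Also $c_R\to1$, and $\sum_{j\ge R}\delta_j\le2\delta_R$ for large $R$. Hence
$$\Lambda_R(\rho^{\tau_0})\ge\exp\Big(-(1+o(1))\frac{B^2R^2}{2v}\Big)-2e^{-aR^2/2}>0$$
for large $R$. By Proposition 7, for all $\tau\ge\tau_0$,
$$\rho^\tau(r\ge1)\ge\Lambda(\rho^\tau)\ge\Lambda(\rho^{\tau_0})>0.$$
Lemma 2(i) gives the bound on the loss. The functional $\Lambda$ depends on the later schedule only through $\bar s$ and $\bar\beta$. ∎

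**Proof of Theorem 10.** Let $\Psi^W$ be the test function with $\sigma_0=0$ and $\ell=W$, and let $O^W=\{\Psi^W>0\}$. Here $\mathcal J\le e^{-W^2/2}$ and $\mathcal E\ge0$. By Proposition 6, there is $c_1>0$ such that, for all $W\ge W_0$,
$$\mathbb E\big[\Psi^W(Z^{\tau+1})\mathbf 1_{Z^\tau\in O^W}\big]\ge\int\Psi^W\mathrm d\rho^\tau+\frac{b_\tau^2W}4\int_{O^W}r^{-3}\,\mathrm d\rho^\tau-Cs_\tau e^{-c_1W^2},\tag{A.13}$$
where $b_\tau=\sqrt{2\alpha}\,\beta_\tau$.

For large $W$ we have $\Psi^W\ge1/2$ on $\{r\ge3W\}$. Since $\sum_\tau\beta_\tau^2=\infty$, Lemma 2(ii) gives, for every $\eta\in(0,1]$, a time $\tau_0$ such that
$$\int\Psi^W\mathrm d\rho^{\tau_0}\ge e^{-c_1\eta W^2/4}\quad\text{for all large }W.\tag{A.14}$$

(i) We may assume $\eta\le1$. For $\tau\ge\tau_0$ and large $W$, summing (A.13) gives
$$\int\Psi^W\mathrm d\rho^\tau\ge e^{-c_1\eta W^2/4}-Ct_\tau e^{-c_1W^2}.$$
Take $W^2=(2/c_1)\log(C't_\tau)$, with $C'$ a large constant. The right side is then at least $\frac12(C't_\tau)^{-\eta/2}$, and Lemma 2(i) proves (i).

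(ii) Take $\eta=1$ in (A.14). Put $v_\tau=1+\sum_{i<\tau}b_i^2$, and note that $v_{\tau+1}\le Cv_\tau$. Choose $a$ with $1/(2+2\delta)<a<1/2$. For a large $R\ge v_{\tau_0}^a$, define
$$W_\tau=\max\{R,v_\tau^a\},\qquad X_\tau=\int\Psi^{W_\tau}\mathrm d\rho^\tau,\qquad \Delta_\tau=W_{\tau+1}-W_\tau\le b_\tau^2v_\tau^{a-1}.$$
The constants below do not depend on $R$.

Pointwise, $\Psi^{W_{\tau+1}}\ge\Psi^{W_\tau}-\Delta_\tau/\max\{r,1\}$. For a particle starting at radius $r\ge1$, (4.1) and Markov's inequality give $\mathbb E[1/\max\{|w^+|,1\}]\le C/r$. Hence (A.13) implies
$$X_{\tau+1}\ge X_\tau+\int_{O^{W_\tau}}\Big(\frac{b_\tau^2W_\tau}{4r^3}-\frac{C\Delta_\tau}r\Big)\mathrm d\rho^\tau-Cs_\tau e^{-c_1W_\tau^2}.$$

If $\Delta_\tau=0$, the integral is nonnegative, and we set $q_\tau=0$.

If $\Delta_\tau>0$, then $v_{\tau+1}^a>R$, so $v_\tau\ge cR^{1/a}$ and $v_\tau^a\le W_\tau\le Cv_\tau^a$. The integrand can be negative only where $r^2\ge cv_\tau$. Since $a<1/2$ and $R$ is large, such points satisfy $r\ge3W_\tau$, and hence $\Psi^{W_\tau}\ge1/2$. The integral is therefore at least $-q_\tau X_\tau$, with $q_\tau=Cb_\tau^2v_\tau^{a-3/2}$.

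For large $R$,
$$\sum_\tau q_\tau\le C\int_{cR^{1/a}}^\infty v^{a-3/2}\,\mathrm dv\le\frac12.$$
Since $2a(1+\delta)>1$ and $v_\tau\to\infty$, the hypothesis gives $e^{-c_1v_\tau^{2a}/2}\le t_\tau^{-2}$ for large $\tau$. Also $\sum_\tau s_\tau t_\tau^{-2}<\infty$, because the steps are bounded. Thus $\sum_\tau s_\tau e^{-c_1W_\tau^2}\le Ce^{-c_1R^2/2}$.

Iterating from $\tau_0$ and using (A.14), we get
$$X_\tau\ge\tfrac12e^{-c_1R^2/4}-Ce^{-c_1R^2/2}\qquad\text{for all }\tau\ge\tau_0.$$
The right side is positive for large $R$. Since $X_\tau\le\rho^\tau(r\ge1)$, Lemma 2(i) proves (ii). ∎

**Proof of Corollary 11.** The noise levels are bounded, and $\sum_\tau\beta_\tau^2\ge\sum_{\tau\ge1}1/(\tau\bar s)=\infty$. So (i) follows from Theorem 8. Since $t_\tau\le2+\bar s\tau$, the first claim of (ii) follows from Theorem 10(i) with exponent $\eta/2$.

If $s_\tau\le(\log\tau)^{-\delta}$ eventually, then for large $\tau$,
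$$\sum_{i<\tau}\beta_i^2\ge c(\log\tau)^{1+\delta}\ge(\log t_\tau)^{1+\delta/2},$$
and Theorem 10(ii) applies. ∎
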